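# The Cost of Path-Neighbor Aggregation: Polynomial Lower Bounds for Monotone Pooling at Distance Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-Neighbor enhanced GNN (PN-GNN) pools, for a source $u$ and every candidate tail $v$, the entities at distance $i$ from $u$ and $j$ from $v$. Its authors leave the efficiency of this step to future work. We show that monotone aggregation cannot make it near-linear, even in the default configuration and with unlimited preprocessing. First, we construct knowledge graphs with at most $m$ triples on which every monotone network for the pool $\mathbf h_{12}$ needs $\Omega(m^{10/9}/\log^{10}m)$ wires. This holds for max, min, sum and mean pooling, at any depth. Then, we show that $O(m^{4/3}\log^{2/3}m)$ wires always suffice for max and min. Finally, we show that the restriction to monotone networks is needed, since subtraction approximates the max pool with $O(m)$ wires. The exact monotone exponent for max pooling remains open between $10/9$ and $4/3$.

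## Introduction

A knowledge graph (KG) stores facts as labeled edges between entities. Conditional graph neural networks (C-GNNs) answer a query by marking its head $u$ and passing messages along these edges. One layer takes $O(m)$ messages on a KG with $m$ triples, and it serves all candidate tails at once. To capture more structure, Yu et al. (2025) introduced PN-GNN, which adds pools $\mathbf h_{ij}$ over the entities $w$ with $d(u,w)=i$ and $d(w,v)=j$. Their default model uses $\mathbf h_{11}$, $\mathbf h_{12}$ and $\mathbf h_{21}$. Can these pools also be shared among the tails at near-linear cost?

For example, let $u$ be a researcher, $w$ one of her papers, and $v$ a possible collaborator. If $w$ cites a paper $z$ written by $v$, there is a path $w\to z\to v$. Two rounds of message passing compute the maximum over all such $w$. However, if $v$ is also an author of $w$, the shortcut $w\to v$ removes $w$ from $\mathbf h_{12}$. The value stored at $z$ is then unusable for $v$, because a term cannot be taken back out of a maximum.

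There are at most $m$ shortcuts, so one might expect to repair them at a cost close to $m$. We prove that this is impossible for monotone networks. Our contributions are:

- We prove an unconditional $\Omega(m^{10/9}/\log^{10}m)$ lower bound for monotone networks computing $\mathbf h_{12}$. It holds even if the network only detects whether a pooled entity is active.
- We show that, for directed distance, the overhead of listing every two-step path is essentially optimal for monotone networks in terms of the branching of the KG.
- We give networks with $O(m^{4/3}\log^{2/3}m)$ wires for the max and min versions of $\mathbf h_{12}$, improving the $O(m^{3/2})$ bound that follows from earlier work.

| Pool | Worst-case lower bound | Upper bound |
|---|---|---|
| $\mathbf h_{11},\mathbf h_{21}$ | $\Omega(m)$ | $O(m)$ |
| $\mathbf h_{12}$ | $\Omega(m^{10/9}/\log^{10}m)$ | $O(m^{4/3}\log^{2/3}m)$ for max and min |
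| $\mathbf h_{1j}$, fixed $j\ge3$ | $\Omega(m^2/\log^4m)$ | $O(m^2)$ |

*Table 1: Wires needed by monotone networks. The first row is immediate, and the last adapts a known construction. The middle row is the main result.*

## Related Work

### Distance-Based Aggregation in Graph Neural Networks

NBFNet (Zhu et al. 2021) is the standard C-GNN. Huang et al. (2023) and Qiu et al. (2024) describe the logic of such models. Aggregation at an exact distance also appears in shortest path networks (Abboud, Dimitrov, and Ceylan 2022). Jia et al. (2020) accelerate GNNs by sharing partial aggregates, and their computation graphs for sum and max are special cases of our model.

### Complexity of Monotone Aggregation

Networks of max nodes are the OR circuits surveyed by Jukna and Sergeev (2013). Nechiporuk, Mehlhorn and Pippenger showed that matrices with many ones and no large all-one rectangle need large OR circuits (see Find et al. 2016, Theorem 5). Building on Katz (2012), Jukna and Sergeev (2013) and Sergeev (2014) found easy matrices with hard complements. These are the closest earlier lower bounds, and their idea handles distance three. Their excluded pairs, however, are described implicitly by a small circuit. At distance two, every excluded pair must be a triple of the KG and counts toward $m$. We know of no earlier superlinear monotone lower bound in this setting.

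For upper bounds, Kulikov et al. (2019) apply an $n\times n$ Boolean matrix with $z$ zeros using $O(n+z)$ commutative semigroup operations. Doing this at every midpoint costs $O(m+T)$, where $T=O(m^{3/2})$ is the number of triangles.

## Background

### Knowledge Graphs and Path Neighbors

A KG has $m$ triples and no isolated entities. Each triple gives an arc from its head to its tail, and a reverse arc if inverse relations are added. Let $d$ be the resulting shortest-path distance. Our results hold under both conventions unless stated otherwise. For a source $u$, write

$$N_{ij}(v)=\{w: d(u,w)=i,\ d(w,v)=j\},\qquad \mathbf h_{ij}(v)=\mathrm{POOL}\{h_w:w\in N_{ij}(v)\},$$

where $h_w$ is one coordinate of the C-GNN embedding. PN-GNN also requires $w$ to lie on a path from $u$ to $v$. We allow paths to repeat entities, so this is automatic. The pooled entities used in our lower bounds lie on simple directed paths, so those bounds hold under either reading.

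### Monotone Networks

**Definition 1 (Monotone Network).** A monotone network for $\mathbf h_{ij}$ is an acyclic graph with an input $h_w$ for each $w$ with $d(u,w)=i$, and an output $o_v$ for each nonempty $N_{ij}(v)$. Every non-input node holds one real number, which is an arbitrary nondecreasing function of the values of its predecessors. The cost is the number of wires.

The network may depend arbitrarily on the KG and on $u$. It may use max, min, nonnegative weighted sums, ReLU, virtual nodes and any rewiring.

**Definition 2 (Detection).** A network *detects* $\mathbf h_{ij}$ if $o_v(h)>o_v(h')$ whenever $h,h'$ are 0/1 inputs, $h$ is nonzero somewhere on $N_{ij}(v)$, and $h'$ vanishes on $N_{ij}(v)$.

A network that computes the max, sum or mean pool detects it. So does one that approximates these pools within any multiplicative factor, or the max pool with additive error below $1/2$. Replacing every node function $f$ by $1-f(1-\cdot)$ turns min pooling into max pooling at no cost. Lower bounds for detection therefore cover all these cases.

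## Cost of Pooling beyond Two Hops

Fix $j$. Let $X$ be the set of entities at distance one from $u$, and let $Y$ be a set of tails. Call $(x,y)\in X\times Y$ *pooled* if $x\in N_{1j}(y)$. The set $M$ of pooled pairs is *$K$-free* if it contains no product of two $K$-element sets.

**Lemma 3.** If $M$ is $K$-free and $2\le K\le|X|$, every monotone network detecting $\mathbf h_{1j}$ has at least $(|M|-K|Y|)/K^2$ wires.

This is the classical rectangle bound, extended to real nodes by the path argument of Karchmer and Wigderson (1990) and bottleneck counting as in Haken and Cook (1999). Combined with the known idea of an easy matrix with a hard complement, it gives the following. See Appendix A.1 for both proofs.

**Theorem 4.** For fixed $j\ge3$ and all large $m$, some KG with at most $m$ triples requires $\Omega(m^2/\log^4m)$ wires in every monotone network detecting $\mathbf h_{1j}$.

## Cost of the Default Path-Neighbor Pool

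### Construction

At distance two, we need a small set of shortcuts that obstructs many midpoints. Thus the ends of a shortcut should share many midpoints, while the ends of a pooled pair should share few. We obtain this from matrices that are usually invertible, but lose half their rank when one quadratic equation holds.

Fix an integer $\ell\ge4$, put $D=2^{\ell-1}$, and let $q$ be a large prime. Implicit constants may depend on $\ell$. A *type* is a vector $p=(\xi,\eta)\in\mathbb F_q^\ell\times\mathbb F_q^\ell$. Set $Q(p)=\xi\cdot\eta$, and call a pair of types $(p,p')$ *null* if $Q(p-p')=0$.

Let $S$ and $S'$ be the even and odd parts of the exterior algebra of $\mathbb F_q^\ell$. Each has dimension $D$. Let $\gamma(p)$ be exterior multiplication by $\xi$ plus contraction by $\eta$. This is the standard spinor action (Chevalley 1954). It is linear in $p$, exchanges $S$ and $S'$, and satisfies

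$$\gamma(p)^2=Q(p)\,I.\tag{1}$$

Define $\pi_p:S\oplus S'\to S'$ by $\pi_p(s,s')=s'+\gamma(p)s$. Write $\mathbb P(V)$ for the set of one-dimensional subspaces of $V$.

**Lemma 5.**

(a) If $(p,p')$ is not null, then $(\pi_p,\pi_{p'}):S\oplus S'\to S'\times S'$ is a bijection.

(b) If $(p,p')$ is null, this map has rank at most $3D/2$.

(c) For distinct $z,z'\in\mathbb P(S\oplus S')$, the set $C(z,z')=\{p:\pi_p(z)=\pi_p(z')\ne0\}$ has at most $q^{\ell+1}$ elements.

Next we select types among which null pairs are hard to avoid.

**Lemma 6.** There are an integer $K_0=O(q\log^2q)$ and a set $P$ of types, with $q^\ell/2\le|P|\le2q^\ell$, such that:

(a) $P\times P$ contains at most $12q^{2\ell-1}$ null pairs.

(b) If $P_1,P_2\subseteq P$ and $P_1\times P_2$ contains no null pair, then $\min(|P_1|,|P_2|)<K_0$.

(c) $|P\cap C(z,z')|<K_0$ for all distinct $z,z'$.

Let $X$ and $Y$ be disjoint copies of $P\times\mathbb P(S')$. The entity $(p,L)$ has type $p$, and it is *incident* with $z\in\mathbb P(S\oplus S')$ if $\pi_p(z)=L$. Let $t$ be the least even integer with $t\ge5\log_2|X|$, and put

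$$\rho=\frac{q^{\ell-D/2-1}}{2t^2},\qquad \mu=q^{2\ell-2+3D/2},\qquad K=4t^2K_0.$$

Form the set $Z$ of *midpoints* by keeping each element of $\mathbb P(S\oplus S')$ independently with probability $\rho$. The KG has one relation and the following triples:

1. $u\to x$ for every $x\in X$.
2. $x\to z$ and $z\to y$, whenever $z\in Z$ is incident with $x\in X$ or $y\in Y$, respectively.
3. $x\to y$, whenever $x\in X$ and $y\in Y$ share a midpoint and their types form a null pair.

Isolated entities are discarded. Under either distance convention, $X$ is the set at distance one from $u$, and every two-step path from $X$ to $Y$ passes through $Z$. Hence $(x,y)$ is pooled exactly when $x$ and $y$ share a midpoint and their types are not null.

### Lower Bound

**Lemma 7.** With probability tending to one as $q\to\infty$, this KG has $O(\mu)$ triples, and its set $M$ of pooled pairs is $K$-free with $|M|=\Omega(\mu q^\ell/t^2)$.

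Lemmas 3 and 7 give the main theorem (see Appendix A.2 for the proofs).

**Theorem 8.** For fixed $\ell\ge4$ and every large prime $q$, some single-relation KG with $O(\mu)$ triples requires $\Omega(\mu q^{\ell-2}/\log^{10}q)$ wires in every monotone network detecting $\mathbf h_{12}$. In particular, for all large $m$, some KG with at most $m$ triples requires

$$\Omega\big(m^{10/9}/\log^{10}m\big)$$

wires.

Large values of $\ell$ give a nearly tight bound in another parameter. For directed distance, let the *branching* $b$ be the largest out-degree of an entity that receives an arc from an entity at distance one from $u$. Listing all two-step paths computes $\mathbf h_{12}$ with at most $mb$ wires.

**Corollary 9.** For directed distance and any fixed $0<\varepsilon<1$, monotone networks cannot detect $\mathbf h_{12}$ on all KGs with $m^{1+o(1)}b^{1-\varepsilon}$ wires.

### Upper Bounds

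In terms of $m$ alone, sharing does give a polynomial saving (see Appendix A.3).

**Theorem 10.** On every KG with $m\ge2$ triples, the max pool $\mathbf h_{12}$ is computed exactly by a network of max nodes with $O(m^{4/3}\log^{2/3}m)$ wires. The same holds for min.

The next statement marks the limit of Theorem 8.

**Proposition 11.** If negative weights, exponentials and logarithms are allowed, with exact real arithmetic, then $O(m)$ wires approximate the max pool $\mathbf h_{12}$ within any prescribed positive additive error.

## Conclusion

We determined that the default pool of PN-GNN is polynomially more expensive than message passing in the worst case, for every monotone implementation. For max pooling, the cost comes entirely from excluding direct neighbors: with $d(w,v)\le j$ in place of $d(w,v)=j$, it takes $j$ rounds and $O(jm)$ wires. A version that is near-linear on all KGs must therefore change the pool or use non-monotone operations. These are asymptotic worst-case statements and do not predict running times on benchmarks. We have not closed the gap between the exponents $10/9$ and $4/3$.

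## References

- Abboud, R.; Dimitrov, R.; and Ceylan, İ. İ. 2022. Shortest path networks for graph property prediction. *LoG*.
- Alon, N. 1986. Covering graphs by the minimum number of equivalence relations. *Combinatorica* 6.
- Alon, N.; and Rödl, V. 2005. Sharp bounds for some multicolor Ramsey numbers. *Combinatorica* 25.
- Alon, N.; Yuster, R.; and Zwick, U. 1997. Finding and counting given length cycles. *Algorithmica* 17.
- Chevalley, C. 1954. *The Algebraic Theory of Spinors*.
- Find, M.; Göös, M.; Järvisalo, M.; Kaski, P.; Koivisto, M.; and Korhonen, J. H. 2016. Separating OR, SUM, and XOR circuits. *JCSS* 82.
- Haken, A.; and Cook, S. A. 1999. An exponential lower bound for the size of monotone real circuits. *JCSS* 58.
- Huang, X.; Romero, M.; Ceylan, İ. İ.; and Barceló, P. 2023. A theory of link prediction via relational Weisfeiler-Leman on knowledge graphs. *NeurIPS*.
- Jia, Z.; Lin, S.; Ying, R.; You, J.; Leskovec, J.; and Aiken, A. 2020. Redundancy-free computation for graph neural networks. *KDD*. arXiv:1906.03707.
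- Jukna, S.; and Sergeev, I. 2013. Complexity of linear Boolean operators. *Foundations and Trends in TCS* 9(1).
- Karchmer, M.; and Wigderson, A. 1990. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3.
- Katz, N. H. 2012. On the CNF-complexity of bipartite graphs containing no squares. *Lithuanian Math. J.* 52.
- Kleitman, D. J.; and Winston, K. J. 1982. On the number of graphs without 4-cycles. *Discrete Math.* 41.
- Kulikov, A. S.; Mikhailin, I.; Mokhov, A.; and Podolskii, V. 2019. Complexity of linear operators. *ISAAC*.
- Qiu, H.; Zhang, Y.; Li, Y.; and Yao, Q. 2024. Understanding expressivity of GNN in rule learning. *ICLR*.
- Sergeev, I. S. 2014. On relative OR-complexity of Boolean matrices and their complements. arXiv:1407.4626.
- Yu, H.; Zhao, X.; Li, A.; Chen, K.; Liu, Z.; and Peng, Z. 2025. Enhancing logical expressiveness in graph neural networks via path-neighbor aggregation. arXiv:2511.07994.
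- Zhu, Z.; Zhang, Z.; Xhonneux, L.-P.; and Tang, J. 2021. Neural Bellman-Ford networks. *NeurIPS*.

## Appendix

### A. Proof

#### A.1 The Cost of Pooling beyond Two Hops

We first prove the rectangle bound and then apply it at distance three.

**Proof of Lemma 3.** Let $e_x$ be the indicator of $\{x\}$, and let $a_y$ be the indicator of $X\setminus N_{1j}(y)$. If $(x,y)\notin M$, then $e_x\le a_y$. Hence, for every node $g$,

$$g(e_x)>g(a_y)\ \Longrightarrow\ (x,y)\in M.\tag{2}$$

Let $\theta_g$ be the $K$-th largest of the values $g(e_x)$, counted with multiplicity. Put

$$X_g=\{x:g(e_x)>\theta_g\},\qquad Y_g=\{y:g(a_y)<\theta_g\}.$$

Then $|X_g|<K$. At least $K$ entities $x$ have $g(e_x)\ge\theta_g$, and by (2) each is pooled with all of $Y_g$. So $|Y_g|<K$ as well.

Let $(x,y)\in M$. Detection gives $o_y(e_x)>o_y(a_y)$. If a non-input node satisfies this strict inequality, then by monotonicity so does one of its predecessors. We obtain a path to $o_y$ along which the inequality always holds. It must start at the input $h_x$, and $x\in X_{h_x}$ because $K\ge2$.

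At most $K|Y|$ pairs have $x\in X_{o_y}$. For every other pair, the path contains a wire $f\to g$ with $x\in X_f$ and $x\notin X_g$. Then $\theta_g\ge g(e_x)>g(a_y)$, so $(x,y)\in X_f\times Y_g$. Each wire therefore accounts for fewer than $K^2$ pairs. ∎

**Proof of Theorem 4.** In this proof, let $K=\lceil5\ln n\rceil$ and $L=\lceil\log_2(2n)\rceil$. Give each of $n$ entities $x\in X$ an independent uniform word of length $L$ over $16K$ letters. The midpoints are the pairs (position, letter), and $x$ points to the $L$ pairs of its word.

Reveal the letters of $K$ fixed words in turn. Each repeats an earlier midpoint with conditional probability at most $1/16$. The probability that some $K$ words use fewer than $KL/2$ midpoints is thus at most

$$n^K\,2^{KL}\,16^{-KL/2}\le2^{-K}.$$

Fix words for which this does not happen.

Join each midpoint to each of $n$ entities $y\in Y$ independently with probability $1/L$. Let $M$ consist of the pairs with no common midpoint. It fails to be $K$-free with probability at most $n^{2K}e^{-K^2/2}=o(1)$. Each pair lies in $M$ with probability $(1-1/L)^L\ge1/4$, and different $y$ are independent. By the Hoeffding and Chernoff bounds, with probability $1-o(1)$ we have $|M|\ge n^2/5$ and $O(n\log n)$ triples.

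Add $u\to x$, $x\to c_1$, $c_1\to c_2$ and $c_2\to y$, for all $x,y$ and two new entities $c_1,c_2$. Now $d(x,y)=3$ on $M$, and $d(x,y)=2$ elsewhere. For $j>3$, attach a path of length $j-3$ to each $y$ and use its end as the tail. Lemma 3 gives $\Omega(n^2/\log^2n)$ wires. Take $n=\Theta(m/\log m)$. ∎

#### A.2 The Lower Bound for the Default Pool

We establish the algebraic facts, select the types, and then analyze the random midpoints.

**Proof of Lemma 5.** The bilinear form $\langle a,a'\rangle=Q(a+a')-Q(a)-Q(a')$ is nondegenerate. A subspace on which $Q$ vanishes lies in its own orthogonal complement, so it has dimension at most $\ell$.

Put $a=p-p'$. Since $(\pi_p-\pi_{p'})(s,s')=\gamma(a)s$, the map $(\pi_p,\pi_{p'})$ has rank $D+\operatorname{rank}\gamma(a)|_S$.

(a) If $Q(a)\ne0$, then $\gamma(a)$ is invertible by (1), so the rank is $2D$.

(b) Let $Q(a)=0$. The space $a^\perp$ has dimension at least $2\ell-1>\ell$, so it contains some $a'$ with $Q(a')\ne0$. Polarizing (1) shows that $\gamma(a')$ anticommutes with $\gamma(a)$. It is also invertible and exchanges $S$ and $S'$. Hence $\gamma(a)|_S$ and $\gamma(a)|_{S'}$ have equal rank. Since $\gamma(a)^2=0$, the image of the first lies in the kernel of the second. Both ranks are therefore at most $D/2$.

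(c) Choose vectors $\zeta,\zeta'$ spanning $z,z'$. If $p\in C(z,z')$, then $\pi_p(\zeta-\alpha\zeta')=0$ for some $\alpha\ne0$. Fix $\alpha$ and write $\zeta-\alpha\zeta'=(s,s')$, which is nonzero. If $s'+\gamma(p)s=0$ has a solution $p$, then $s\ne0$, and the solutions form a coset of $\{a:\gamma(a)s=0\}$. By (1), $Q$ vanishes on this subspace. Each $\alpha$ thus contributes at most $q^\ell$ types. ∎

**Proof of Lemma 6.** We use the container argument of Kleitman and Winston (1982), in the spectral form of Alon and Rödl (2005).

*Eigenvalues.* Let $\Gamma(p)=\{p':Q(p-p')=0\}$. This defines a Cayley graph with loops. For a nontrivial additive character $\chi$ of $\mathbb F_q$, its eigenvalues are indexed by $\omega\in\mathbb F_q^{2\ell}$ and equal

$$\frac1q\sum_{c\in\mathbb F_q}\sum_a\chi\big(cQ(a)+\omega\cdot a\big)=q^{2\ell-1}[\omega=0]+q^{\ell-1}\sum_{c\ne0}\chi\big(-Q(\omega)/c\big).$$

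So the degree is $\delta q^{2\ell}$ with $1/q\le\delta\le2/q$, and all other eigenvalues have absolute value at most $q^\ell$. For every set $B$ of types, it follows that

$$\sum_p\big(|\Gamma(p)\cap B|-\delta|B|\big)^2\le q^{2\ell}|B|.$$

Consequently, $B^*=\{p:|\Gamma(p)\cap B|<|B|/(2q)\}$ satisfies

$$|B|\,|B^*|\le4q^{2\ell+2}.\tag{3}$$

*Containers.* Suppose $P_1\times P_2$ has no null pair. Start with $B$ equal to the set of all types. While $|B|>2q^{\ell+1}$ and there is some $p\in P_1\setminus B^*$, replace $B$ by $B\setminus\Gamma(p)$. Throughout, $P_2\subseteq B$. Each step removes at least a $1/(2q)$ fraction of $B$, so there are at most $\tau=\lceil4\ell q\ln q\rceil$ steps.

At the end, if $|B|\le2q^{\ell+1}$, call $B$ the container. It contains $P_2$. Otherwise call $B^*$ the container. It contains $P_1$ and has size at most $2q^{\ell+1}$ by (3). The chosen sequence of types determines the container, so there are at most $(q^{2\ell}+1)^\tau$ containers.

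Let $\mathcal C$ consist of all containers and the at most $q^{4D}$ sets $C(z,z')$. Every member has size at most $2q^{\ell+1}$, and $\log|\mathcal C|=O(q\log^2q)$.

*Sampling.* Let $K_0$ be the least integer with $K_0\ge12q$ and $2^{K_0}\ge10|\mathcal C|$. Put each type in $P$ independently with probability $q^{-\ell}$. For each $C\in\mathcal C$,

$$\Pr\big[|P\cap C|\ge K_0\big]\le(2eq/K_0)^{K_0}\le2^{-K_0}.$$

Thus (b) and (c) hold with probability at least $9/10$. The expected number of null pairs in $P\times P$ is at most $q^\ell+2q^{2\ell-1}\le3q^{2\ell-1}$. By Markov's inequality, (a) holds with probability at least $3/4$. The bounds on $|P|$ hold with probability $1-o(1)$. Some $P$ therefore meets all the requirements. ∎

**Proof of Lemma 7.** Since $\ell\ge4$, we have $\ell\le D/2$, and hence $\rho q\le1/(2t^2)$. Also $t=\Theta(\log q)$.

*Step 1: the number of triples.* There are $|X|=O(q^{\ell+D-1})=O(\mu)$ triples leaving $u$. By the Chernoff bound, with probability $1-o(1)$,

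$$|Z|=O(\rho q^{2D-1})=O(\mu q^{-\ell}).$$

A midpoint is incident with at most one entity of each type on each side. The midpoints thus lie in at most $2|P||Z|=O(\mu)$ triples.

Fix a null pair of types. The image of $(\pi_p,\pi_{p'})$ has at most $q^{3D/2}$ vectors by Lemma 5(b). Each shortcut between these types accounts for at least $q-1$ of these vectors, and different shortcuts account for different vectors. By Lemma 6(a), the number of shortcuts is at most

$$12q^{2\ell-1}\cdot\frac{q^{3D/2}}{q-1}\le24\mu.$$

*Step 2: the number of pooled pairs.* For $x,y$ whose types are not null, let $F(x,y)$ be the set of elements of $\mathbb P(S\oplus S')$ incident with both. By Lemma 5(a), $|F(x,y)|=q-1$. The pair is pooled exactly when $Z$ meets $F(x,y)$, which has probability

$$1-(1-\rho)^{q-1}\ge\rho q/4.$$

For a fixed non-null pair of types, the sets $F(x,y)$ are disjoint. Its number of pooled pairs is therefore binomial, with mean at least

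$$\rho q^{2D-1}/4=\mu q^{-\ell}/(8t^2).$$

By the Chernoff and union bounds, with probability $1-o(1)$ every non-null pair of types attains half this value. For large $q$ there are at least $q^{2\ell}/8$ such pairs. Hence $|M|=\Omega(\mu q^\ell/t^2)$.

*Step 3: no small rectangle uses many midpoints.* Put $\nu=t^2/2$. Call sequences $x_1,\dots,x_t\in X$ and $y_1,\dots,y_t\in Y$ *bad* if both of the following hold:

- No pair $(x_i,y_k)$ has null types.
- There are $\nu$ distinct cells $(i,k)$ and $\nu$ distinct elements of $Z$, one in each corresponding set $F(x_i,y_k)$.

For fixed sequences and cells, there are at most $q^\nu$ choices of distinct elements. Each choice lies in $Z$ with probability $\rho^\nu$. So bad sequences exist with probability at most

$$|X|^{2t}(t^2\rho q)^\nu\le2^{2t^2/5}\,2^{-t^2/2}=o(1).$$

Assume from now on that there are none.

*Step 4: $M$ is $K$-free.* Suppose $X_0\times Y_0\subseteq M$ with $|X_0|=|Y_0|=K$. No pair in this product has null types. By Lemma 6(b), one side has fewer than $K_0$ types. The incidence structure and the definition of bad sequences are symmetric in $X$ and $Y$, so assume that this side is $X_0$. Then at least $K/K_0=4t^2\ge3t$ elements of $X_0$ have one common type. No midpoint is incident with two of them.

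Call a midpoint *large* if it is incident with at least $K/t$ elements of $Y_0$. By Lemma 6(c), two distinct midpoints have fewer than $K_0$ common neighbors in $Y$. If $2t$ midpoints were large, inclusion–exclusion would give

$$|Y_0|\ge2t\cdot\frac Kt-\binom{2t}{2}K_0\ge2K-\frac K2>K.$$

So fewer than $2t$ midpoints are large. We can therefore choose distinct $x_1,\dots,x_t\in X_0$ of the common type, none incident with a large midpoint.

For each $i$ and each $y\in Y_0$, fix a midpoint $z_i(y)\in Z\cap F(x_i,y)$. Draw $y_1,\dots,y_t$ independently and uniformly from $Y_0$. None of these midpoints is large, so $\Pr[z_i(y_k)=z_i(y_{k'})]\le1/t$ for $k\ne k'$. The expected number of distinct values among $z_i(y_1),\dots,z_i(y_t)$ is thus at least

$$t-\binom t2\frac1t\ge\frac t2.$$

Midpoints belonging to different $i$ are distinct. Hence some choice of $y_1,\dots,y_t$ yields at least $t^2/2$ distinct midpoints in total. These sequences are bad, a contradiction. ∎

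**Proof of Theorem 8.** Take a KG from Lemma 7. We have $K=O(q\log^4q)$, so $K\le|X|$ and $K|Y|=o(|M|)$. Lemma 3 gives

$$\Omega\big(|M|/K^2\big)=\Omega\big(\mu q^{\ell-2}/\log^{10}q\big)$$

wires. For $\ell=4$ we have $D=8$ and $\mu=q^{18}$, so the bound is $\Omega(q^{20}/\log^{10}q)$. Given a large $m$, Bertrand's postulate supplies a prime $q=\Theta(m^{1/18})$ for which the KG has at most $m$ triples. ∎

**Proof of Corollary 9.** Choose $\ell\ge4$ with $\varepsilon\ell>2$. In the KG of Theorem 8, the entities of $Y$ have no outgoing arcs, so $b\le|P|\le2q^\ell$. Also $m=O(\mu)$, and $\mu$ is a fixed power of $q$. The proposed bound is therefore at most $\mu q^{\ell-\varepsilon\ell+o(1)}$. For large $q$, this contradicts Theorem 8. ∎

#### A.3 The Upper Bounds

The first proof combines random covering (Alon 1986) with a split into low and high degrees (Alon, Yuster, and Zwick 1997). Throughout, $W$ is the set of entities at distance one from $u$. There are at most $2m$ entities and at most $2m$ arcs.

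**Proof of Theorem 10.** Call $(w,v)$ *forbidden* if $w\in W$ and $d(w,v)\le1$. There are at most $4m$ forbidden pairs. In a network of max nodes, it suffices that $h_w$ reaches $o_v$ exactly when $w\in N_{12}(v)$.

Let $I\subseteq W$, and let $J$ be a set of tails such that $I\times J$ has no forbidden pair. The *block* for $(I,J)$ has a new node for each entity $z$ with an in-neighbor in $I$. This node takes the maximum over those in-neighbors and feeds $o_v$ for every out-neighbor $v\in J$ of $z$. A block uses at most $4m$ wires. It connects exactly the pooled pairs in $I\times J$.

Fix $\Delta\ge1$. Call an input or a tail *light* if it occurs in that role in at most $\Delta$ forbidden pairs, and *heavy* otherwise.

Put each input in $I$ independently with probability $1/(2\Delta)$. Let $J$ consist of all tails with no forbidden partner in $I$. Consider a pooled pair $(w,v)$ with $v$ light. The event $v\in J$ has probability at least $1/2$ and is independent of the event $w\in I$. So the block connects the pair with probability at least $1/(4\Delta)$. There are at most $4m^2$ pairs, so some choice of $\lceil4\Delta\ln(8m^2)\rceil$ blocks connects all pooled pairs with a light tail.

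Sampling $J$ first handles the pairs with a light input in the same way. At most $(4m/\Delta)^2$ pairs have two heavy ends, and we wire the pooled ones directly. The total is

$$O\big(m\Delta\log m+m^2/\Delta^2\big).$$

Take $\Delta=\lceil(m/\log m)^{1/3}\rceil$. Replacing max by min proves the second claim. ∎

**Proof of Proposition 11.** Let $c(w,v)$ be the number of two-step walks from $w$ to $v$. For $\beta>0$, compute

$$\sigma_v=\sum_{z\to v}\ \sum_{w\in W,\ w\to z}e^{\beta h_w}\;-\sum_{w\in W,\ d(w,v)\le1}c(w,v)\,e^{\beta h_w}.$$

The inner sums are shared among the tails, and the weights $c(w,v)$ are precomputed. This takes $O(m)$ wires in total. After cancellation,

$$\sigma_v=\sum_{w\in N_{12}(v)}c(w,v)\,e^{\beta h_w}.$$

The coefficients are positive integers. Their sum is at most $2m$, since a two-step walk to $v$ is determined by its first arc. For every nonempty pool, $\beta^{-1}\ln\sigma_v$ therefore differs from the maximum by at most $\beta^{-1}\ln(2m)$. Choose $\beta$ large enough. ∎
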